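\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}

\title{Hessenberg Input Normal Pairs, One Rotation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Riedel's representation theorem for
real discrete-time input pairs with $n$ states and $d$ inputs. Any stable
controllable pair can be brought to Hessenberg input normal form, with $(B|A)$
a submatrix of a product of $nd$ Givens rotations, and fewer rotations do not
suffice in general. In the generic case that the first column of $B$ is cyclic
for $A$, the pair determines its angles in $(-\pi/2,\pi/2)$. The proof uses one
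Gram--Schmidt process and polar coordinates in the plane. It also applies to
Riedel's own choice of rotation planes, for which we correct two side
conditions.
\end{abstract}

\noindent{\small AMS MSC 2010: 93B10, 93B11, 93B30.}

\section{INPUT NORMAL PAIRS AND PLANE ROTATIONS}

Our aim is a simple proof of the Givens parameterization of input pairs
$(A,B)$ in \cite{Riedel}. Throughout, $A$ and $B$ are real, of sizes
$n\times n$ and $n\times d$, with $n,d\ge1$. They drive a state vector by
$z_{t+1}=Az_t+B\epsilon_t$. The parameterization is useful in system
identification because white noise inputs produce uncorrelated state components
in the stationary regime, and because a state update costs only $4nd$
multiplications.

Write $b$ for the first column of $B$ and $a_1,\dots,a_n$ for the columns of
$A$. We sort the columns of $(B|A)$ into two blocks,
\begin{equation}\label{RN}
R=(b,a_1,\dots,a_{n-1}),\qquad N=(a_n,\,B_{1:n,2:d}),
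\end{equation}
of sizes $n\times n$ and $n\times d$. The representation is then
\begin{equation}\label{Prod}
(R|N)=(\I_n|0)\prod_{k=1}^{n}\ \prod_{j=1}^{d}G_{k,n+j}(\theta_{k,j}),
\end{equation}
with indices increasing from left to right. The Givens rotation
$G_{p,q}(\theta)$ differs from $\I_{n+d}$ only in the entries
$g_{p,p}=g_{q,q}=\cos\theta$ and $g_{p,q}=-g_{q,p}=\sin\theta$. After
relabeling coordinates, (\ref{Prod}) says that $(B|A)$ consists of $n$ rows of
a product of $nd$ rotations.

A pair is \emph{stable} if the eigenvalues of $A$ lie in the open unit disk,
and \emph{controllable} if $(B,AB,\dots,A^{n-1}B)$ has rank $n$. When both
hold, the Gramian $P=\sum_{i\ge0}A^iBB^*A^{*i}$ is positive definite and is the
only solution of
\begin{equation}\label{Stein}
P=APA^*+BB^* .
\end{equation}
The pairs \emph{equivalent} to $(A,B)$ are $(T^{-1}AT,T^{-1}B)$ with $T$
invertible. A pair is \emph{input normal} if $AA^*+BB^*=\I_n$, that is, if
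$(R|N)$ has orthonormal rows. We call $b$ \emph{cyclic} if
$K=(b,Ab,\dots,A^{n-1}b)$ is invertible. Equivalence preserves this property.

The proof in \cite{Riedel} builds on van der Veen and Viberg \cite{VV} and on
Mullhaupt and Riedel \cite{MR}. It obtains the canonical form from a Cholesky
factorization, an orthogonal Hessenberg reduction \cite{LL} and a change of
signs, and it obtains uniqueness from the implicit Q theorem \cite{GVL}. It then
removes whole rows using spherical coordinates in $\R^{d+1}$, and argues
separately that every product has the required form. In \cite{MR}, the converse
and the uniqueness of the angles come from block recurrences for the partial
products, and degenerate pairs are set aside.

We replace the first group of steps by one Gram--Schmidt process. We replace the
second by one observation: a rotation of two columns which end in the same row
preserves the pattern of zeros, and it shortens one of them exactly when its
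angle is a polar angle of their last entries. Since this is an equivalence, it
gives the factorization, its converse and the uniqueness of the angles together.
We need no spherical coordinates, no block recurrences and no nondegeneracy
assumption.

The ingredients are classical, and our contribution is their arrangement. The
Gram--Schmidt process is Arnoldi's \cite{Arnoldi}, and its uniqueness is the
usual argument behind the implicit Q theorem. The elimination is the familiar
update of a triangular factor by rotations \cite{GGMS}. Up to transposition and
conventions, the product (\ref{Prod}) is equation (6.3) of \cite{MR}, where it
serves for triangular system form. The device of permuting the columns of
$(B|A)$ to expose a triangular block appears in Peeters, Hanzon and Olivi
\cite{PHO}, who construct an atlas of input normal forms from the tangential
Schur algorithm. For $d=1$, the product is closely related to the factorization
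of a unitary Hessenberg matrix \cite{AGR}. Similar products of rotations
parameterize Schubert cells \cite{MS,BT}. No result from these works is assumed
below.

\emph{Notation:} A star means transpose, $e_k$ is the $k$th coordinate vector,
and $B_{1:n,2:d}$ is $B$ without its first column. Empty products equal $1$.

\section{Standard Hessenberg Input Normal Pairs}

A pair is in Hessenberg form when $A$ is upper Hessenberg and $b$ is a multiple
of $e_1$. This says exactly that $R$ is upper triangular. The diagonal of $R$ is
$B_{1,1},A_{2,1},\dots,A_{n,n-1}$.

\begin{defn}
A pair is Hessenberg input normal (HIN) if $(R|N)$ has orthonormal rows and $R$
is upper triangular. A HIN pair is standard if all $R_{k,k}\ge0$, and strict if
all $R_{k,k}>0$.
\end{defn}

These are the terms of \cite{Riedel}, except that we impose $B_{1,1}\ge0$ only
on standard pairs.

\begin{thm}\label{Form}
The equivalence class of a stable controllable pair contains a standard HIN
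pair. If this pair is strict, the class contains no other standard HIN pair.
\end{thm}

\begin{proof}
Give $\R^n$ the inner product $x^*P^{-1}y$, and let $T=(t_1,\dots,t_n)$ be
invertible. The pair $(T^{-1}AT,T^{-1}B)$ is input normal if and only if $TT^*$
solves (\ref{Stein}). This means $TT^*=P$, that is, the $t_k$ are orthonormal.

The first block of the new pair is $\tilde R=T^{-1}(v_1,\dots,v_n)$, where
$v_1=b$ and $v_k=At_{k-1}$. Let $w_k$ be the component of $v_k$ orthogonal to
$t_1,\dots,t_{k-1}$. For orthonormal $t_k$, the matrix $\tilde R$ is upper
triangular with nonnegative diagonal if and only if
\[
w_k=\|w_k\|\,t_k\qquad(1\le k\le n),
\]
and then $\tilde R_{k,k}=\|w_k\|$. Since $w_k$ depends only on
$t_1,\dots,t_{k-1}$, we can solve these equations in order. If $w_k\ne0$, they
force $t_k=w_k/\|w_k\|$. If $w_k=0$, any unit vector orthogonal to
$t_1,\dots,t_{k-1}$ will do. If the result is strict, every step was forced.
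\end{proof}

\begin{lem}\label{Strict}
A standard HIN pair is strict if and only if $b$ is cyclic. Strict HIN pairs are
stable and controllable.
\end{lem}

\begin{proof}
The matrix $K$ is upper triangular with $K_{k,k}=R_{1,1}\cdots R_{k,k}$. This
gives the first claim and controllability. Let the pair be strict and let
$uA=\lambda u$ for a complex row vector $u\ne0$. Then $ub\ne0$, since otherwise
$uK=0$. In the Euclidean norm, input normality gives
$(1-|\lambda|^2)\|u\|^2=\|uB\|^2>0$, so $|\lambda|<1$.
\end{proof}

In particular, two distinct strict HIN pairs are never equivalent.

\section{Givens Representation by Polar Coordinates}

For integers $0\le h_1,\dots,h_{n+d}\le n$, let $S(h)$ be the set of
$n\times(n+d)$ matrices with orthonormal rows in which each column $c$ vanishes
below row $h_c$. We call the bound $h_c$ the \emph{height} of column $c$.

\begin{lem}\label{Step}
Suppose that $h_p=h_q=k\ge1$ with $p\ne q$, and let $h'$ be $h$ with $h_q$
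lowered to $k-1$. Let $M=M'G_{p,q}(\theta)$. Then $M'\in S(h')$ if and only if
$M\in S(h)$ and
\begin{equation}\label{Polar}
(M_{k,p},M_{k,q})=r(\cos\theta,\sin\theta)
\end{equation}
for some real $r$. In that case the radius $r$ equals $M'_{k,p}$.
\end{lem}

\begin{proof}
The rotation keeps rows orthonormal and mixes two columns of equal height, so
$M\in S(h)$ if and only if $M'\in S(h)$. Moreover,
\[
(M_{k,p},M_{k,q})=M'_{k,p}(\cos\theta,\sin\theta)
+M'_{k,q}(-\sin\theta,\cos\theta),
\]
so (\ref{Polar}) holds exactly when $M'_{k,q}=0$.
\end{proof}

\begin{thm}\label{Rep}
A pair is HIN if and only if it has the form (\ref{Prod}) for some real angles.
In that case
\begin{equation}\label{Diag}
R_{k,k}=\cos\theta_{k,1}\cdots\cos\theta_{k,d}\qquad(1\le k\le n).
\end{equation}
\end{thm}

\begin{proof}
Let $S_m$ be the set of HIN matrices $(R|N)$ in which only the first $m$ entries
of $N$, read row by row, may be nonzero. Thus $S_{nd}$ contains all HIN
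matrices. For $m=(k-1)d+j$ with $1\le j\le d$, let
$G_m=G_{k,n+j}(\theta_{k,j})$ be the $m$th factor of (\ref{Prod}). In $S_m$,
columns $k$ and $n+j$ both have height $k$, and lowering the latter gives
$S_{m-1}$. For example, when $n=3$ and $d=2$, the pattern of $S_3$ is
\[
\left(\begin{array}{ccc|cc}
*&*&*&*&*\\ 0&\bullet&*&\bullet&0\\ 0&0&*&0&0
\end{array}\right),
\]
where the bullets mark the point in (\ref{Polar}). So Lemma \ref{Step} applies
to each step of the recursion $M_m=M_{m-1}G_m$.

\emph{Ascent.} Start from $M_0=(\I_n|0)$ with any angles. The lemma gives
$M_m\in S_m$ for all $m$. Step $(k,j)$ multiplies $R_{k,k}$ by
$\cos\theta_{k,j}$ and leaves the other columns of $R$ alone. This proves
(\ref{Diag}), and it shows that the radius at this step is
\[
r_{k,j}=\cos\theta_{k,1}\cdots\cos\theta_{k,j-1}.
\]

\emph{Descent.} Start from any $M_{nd}\in S_{nd}$. For $m=nd,\dots,1$, let
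$\theta_{k,j}\in(-\pi,\pi]$ be the polar angle of the point $(R_{k,k},N_{k,j})$
of $M_m$, with angle $0$ at the origin. The lemma gives
$M_{m-1}=M_mG_m^*\in S_{m-1}$, and the new $R_{k,k}$ is the nonnegative radius.
We arrive at $M_0=(R_0|0)$, where $R_0$ is orthogonal and triangular with
nonnegative diagonal. Hence $R_0=\I_n$.
\end{proof}

\begin{thm}\label{Angles}
The product (\ref{Prod}) maps $\Theta=[-\pi/2,\pi/2]^{nd}$ onto the standard HIN
pairs. It becomes a bijection under the convention that $\theta_{k,j}=0$
whenever $r_{k,j}=0$. In particular, it is one-to-one on $\Theta$ if $d=1$, and
for every $d$ it maps the interior of $\Theta$ bijectively onto the strict HIN
pairs.
\end{thm}

\begin{proof}
By (\ref{Diag}), angles in $\Theta$ give a standard pair, which is strict
exactly when they lie in the interior. In the descent from a standard pair, the
diagonal of $R$ stays nonnegative. Every point therefore lies in the closed
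right half plane, and the angles lie in $\Theta$.

For any preimage in $\Theta$, the radii $r_{k,j}$ are nonnegative. By
(\ref{Polar}) and the convention, $M_m$ then determines $\theta_{k,j}$, and
hence $M_{m-1}$. So the descent finds the only preimage which obeys the
convention. Finally, no radius vanishes if $d=1$ or if the angles are interior.
\end{proof}

\begin{cor}\label{Ident}
The angles in $(-\pi/2,\pi/2)^{nd}$ correspond bijectively to the equivalence
classes of stable pairs with $b$ cyclic. These include almost all stable
controllable pairs. No smooth family with fewer than $nd$ parameters meets every
class of stable controllable pairs.
\end{cor}

\begin{proof}
The bijection follows from Theorem \ref{Form}, Lemma \ref{Strict} and Theorem
\ref{Angles}. The stable controllable pairs form a nonempty open subset of
$\R^{n^2+nd}$, and $b$ fails to be cyclic only on the zero set of the nonzero
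polynomial $\det K$. The pairs equivalent to members of a smooth family with
$\ell$ parameters depend smoothly on $n^2+\ell$ variables. If $\ell<nd$, they
form a null set.
\end{proof}

Thus fewer than $nd$ rotations cannot represent every class. This remains true
if the planes may depend on the pair, since they can be chosen in only finitely
many ways.

The proof is now complete for the product (\ref{Prod}). Since Lemma \ref{Step}
allows any two columns of equal height, it also covers the planes chosen in
\cite{Riedel}. For each $k$, take the list
\[
(c_0,\dots,c_d)=
\begin{cases}
(d+1,\;1,\;2,\dots,d), & k=1,\\
(d+k,\;d+k-1,\;d,\;d-1,\dots,2), & k>1,
\end{cases}
\]
and put
\[
V_k=G_{c_0,c_1}(\theta_{k,1})\cdots G_{c_{d-1},c_d}(\theta_{k,d}),\qquad
s_{k,j}=\sin\theta_{k,1}\cdots\sin\theta_{k,j-1}.
\]
Let $\Theta'$ be the box $0\le\theta_{k,1}\le\pi$, $|\theta_{k,2}|\le\pi/2$, and
$-\pi/2<\theta_{k,j}\le\pi/2$ for $j\ge3$. When $d=1$, omit everything that
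refers to $j\ge2$.

\begin{thm}\label{Chain}
A pair is HIN if and only if, for some real angles,
\begin{equation}\label{ChainEq}
(B|A)=(0|\I_n)\,V_1\cdots V_n .
\end{equation}
This product maps $\Theta'$ onto the standard HIN pairs. It becomes a bijection
under the convention that $\theta_{k,j}=0$ whenever $s_{k,j}=0$. A point of
$\Theta'$ at which no $s_{k,j}$ vanishes is the only preimage in $\Theta'$ of
its pair. Almost all points have this property, and all do if $d=1$.
\end{thm}

\begin{proof}
In the column order of $(B|A)$, the HIN heights are
$(1,n,\dots,n\,|\,2,3,\dots,n,n)$. Remove the factors from the right. When $V_k$
is reached, all columns in its list have height $k$, and its factors lower
$c_d,\dots,c_1$ in turn. For $k>1$, these $d$ columns and the untouched column
of height $k-1$ make up the next list. The final heights are
$(0,\dots,0\,|\,1,\dots,n)$, and the diagonal of the last block consists of the
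radii at the steps $(k,1)$. The ascent and descent of Theorem \ref{Rep}
therefore prove the first claim.

In the ascent, row $k$ is still $e_{d+k}^*$ when $V_k$ is reached, so the radius
at step $(k,j)$ is $s_{k,j}$. The entry $R_{k,k}$ lies in position $(k,c_1)$,
which $V_{k+1},\dots,V_n$ do not touch, and so
$R_{k,k}=\sin\theta_{k,1}\cos\theta_{k,2}$. Thus $\Theta'$ gives standard pairs,
with $s_{k,1},s_{k,2}\ge0$.

In the descent from a standard pair, use a radius of either sign and an angle in
$(-\pi/2,\pi/2]$ when $j\ge3$. Use a nonnegative radius when $j\le2$. At $j=2$
the first coordinate of the point is $R_{k,k}\ge0$. At $j=1$ the second
coordinate is the radius just found, or $R_{k,k}$ if $d=1$, and so is
nonnegative. The angles therefore lie in $\Theta'$. Each of these polar forms is
unique except at the origin, where we take the angle $0$. The uniqueness claims
follow as in Theorem \ref{Angles}.
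\end{proof}

Theorem \ref{Chain} is Theorems 3.2 and 3.3 of \cite{Riedel}, with the index
$n+d-1$ in equation (3.2) there read as $k+d-1$, and with the convention stated
in terms of the radii. We have changed two side conditions, which fail as
printed. First, the endpoint $\theta_{k,2}=-\pi/2$ cannot be omitted: for $n=1$
and $d=2$, the standard pair $(B|A)=(0,-1\,|\,0)$ requires it. Second,
positivity of $B_{1,d}$ and of $B_{k,2}$ for $k>1$ does not make the angles
unique. For $n=d=2$, take $\theta_{1,1}=0$ and
$\theta_{2,1}=\theta_{2,2}=\pi/4$. Then $B_{1,2}=B_{2,2}=1/2$, but the pair does
not depend on $\theta_{1,2}$. That condition does suffice if each entry is
tested when the descent reaches $V_k$, since the entry then equals
$s_{k,d}\sin\theta_{k,d}$.

\section{Summary.}

Once the columns of $(B|A)$ are sorted as in (\ref{RN}), Hessenberg form is the
triangularity of one block. Gram--Schmidt in the inner product of $P^{-1}$
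brings any stable controllable pair to standard HIN form, and it leaves no
choice when $b$ is cyclic. The other block has $nd$ entries, and each is
exchanged for one angle by passing to polar coordinates in a plane. Reversing
these exchanges gives the Givens product, and the uniqueness of polar
coordinates gives generic identifiability.

With the planes of (\ref{Prod}), all angles have the same range, and the whole
open cube consists of stable, controllable and pairwise inequivalent pairs. Its
center is the shift register $b=e_1$, $A=(e_2,\dots,e_n,0)$, with the other
columns of $B$ equal to zero. As in \cite{Riedel}, no uniqueness of the HIN form
is claimed when $b$ is not cyclic.

\begin{thebibliography}{99}

\bibitem{AGR} G.~Ammar, W.~Gragg and L.~Reichel, Constructing a unitary
Hessenberg matrix from spectral data, in \emph{Numerical Linear Algebra, Digital
Signal Processing and Parallel Algorithms}, Springer, Berlin, 1991.

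\bibitem{Arnoldi} W.~E.~Arnoldi, The principle of minimized iterations in the
solution of the matrix eigenvalue problem, \emph{Quart. Appl. Math.} 9 (1951),
17--29.

\bibitem{BT} E.~Berry and S.~Tilton, The cohomology of real Grassmannians via
Schubert stratifications, arXiv:2011.07695.

\bibitem{GGMS} P.~E.~Gill, G.~H.~Golub, W.~Murray and M.~A.~Saunders, Methods
for modifying matrix factorizations, \emph{Math. Comp.} 28 (1974), 505--535.

\bibitem{GVL} G.~H.~Golub and C.~F.~Van Loan, \emph{Matrix Computations}, 3rd
ed., Johns Hopkins University Press, Baltimore, 1996.

\bibitem{LL} A.~J.~Laub and A.~Linnemann, Hessenberg and Hessenberg/triangular
forms in linear system theory, \emph{Int. J. Control} 44 (1986), 1523--1547.

\bibitem{MS} J.~W.~Milnor and J.~D.~Stasheff, \emph{Characteristic Classes},
Princeton University Press, 1974, \S6.

\bibitem{MR} A.~P.~Mullhaupt and K.~S.~Riedel, Orthogonal representations for
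output system pairs, arXiv:1803.06571.

\bibitem{PHO} R.~L.~M.~Peeters, B.~Hanzon and M.~Olivi, Canonical lossless
state-space systems: staircase forms and the Schur algorithm, arXiv:1012.3281.

\bibitem{Riedel} K.~S.~Riedel, Hessenberg input normal representations,
arXiv:2003.09964.

\bibitem{VV} A.-J.~van der Veen and M.~Viberg, Minimal continuous state-space
parametrizations, \emph{Proc. EUSIPCO}, Trieste, 1996, 523--526.

\end{thebibliography}
\end{document}
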